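# The Exact Exchange Rate Between Privileged Information and Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning Using Privileged Information* (LUPI), training examples carry a feature that is missing at test time. Bokov, Schmitt, Dunjko and Wang recently proposed measuring the potential of such a feature from training likelihoods, and asked how much test performance one unit of it can buy. We determine this exchange rate for every infinite class of finite VC dimension.

Suppose that the law of the feature given the input does not depend on the target, and that the feature raises the expected log-likelihood of $N$ training labels by at most $B=b\log N$ nats. Over all such features and all learners, the optimal exponent of the distribution-free error against the Bayes classifier is exactly $\min\{b/s,1\}$, where $s$ is the VC density of the class. For halfspaces in $\mathbb R^d$, the optimal excess risk is $N^{-1/2-\min\{b/(2d),\,1/2\}+o(1)}$. Thus the acceleration from $1/\sqrt N$ to $1/N$ that motivated LUPI costs $d\log N$ nats for the whole sample, with sharp leading constant. The optimum is attained by a finite-valued feature that is independent of the input.

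## 1 Introduction

Vapnik and Vashist [18] introduced privileged information (PI) with a quantitative promise: explanations attached to training examples can improve a learning rate from $1/\sqrt N$ to $1/N$. Later work gave sufficient conditions for particular algorithms [11, 13]. It also found limits to those guarantees [16] and questioned the empirical evidence [14]. These results do not say how informative a feature must be before any algorithm can obtain a given improvement.

Bokov et al. [3] posed this question independently of the algorithm. They compare a predictor that always sees PI with one that never does, and call the difference in risk the *potential* of PI. In their experiments, a log-partition gap $\Delta Z$ computed from the training data correlates with the gain in clean test accuracy. They leave open the slope of this relationship, that is, the gain achievable per unit.

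We find the largest achievable slope by proving a coding theorem. The converse is a change of measure. The difficulty is to attain it, because PI is a very restricted channel. Examples are independent, so the feature of one example cannot depend on the others. The learner does not know the input distribution, so no cover of the class can be indexed in advance. The feature can only be correlated with the label noise, so it conveys nothing where labels are clean. We show that none of these restrictions costs anything to first order.

Our contributions are:

- **An exact exchange rate.** For every infinite VC class, at best each $s$ nats of total potential divide the clean error by $e$, until it reaches $1/N$. Here $s$ is the VC density, and the rate is attained (Theorems 1 and 2).
- **The price of the fast rate.** For halfspaces we determine the whole trade-off between potential and excess risk, from $N^{-1/2}$ to $N^{-1}$ (Theorem 3).
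- **The quantity that should be calibrated.** The exchange rate concerns the training-risk gap, which is one of the two terms of $\Delta Z$. No finite rate holds for $\Delta Z$ itself (Corollary 1).

## 2 Background

Let $\mathcal H$ be an infinite class of maps $\mathcal X\to\{\pm1\}$ of finite VC dimension. Let $\Pi(n)$ be the largest number of labelings that it induces on $n$ points. Its *VC density* is
$$s=\limsup_{n\to\infty}\frac{\log\Pi(n)}{\log n}.$$
It lies between $1$ and the VC dimension, and equals $d$ for affine halfspaces in $\mathbb R^d$. Logarithms are natural. As usual, we assume that suprema over $\mathcal H$ and selections from it are measurable. This is automatic for countable $\mathcal X$.

An *instance* is a triple $\theta=(P,\eta,h)$. Here $P$ is the law of $X$, $\eta(x)=\mathbb E[Y\mid X=x]$ for a label $Y\in\{\pm1\}$, and $h\in\mathcal H$ is a Bayes classifier, meaning that $\eta h\ge0$. The *clean error* and *excess risk* of a classifier $f$ are
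$$\operatorname{err}(f)=P(f\ne h),\qquad \operatorname{exc}(f)=\int_{\{f\ne h\}}|\eta|\,dP .$$

### 2.1 Learning Using Privileged Information

We adopt Assumption 1 and the marginalization map of [3].

**Definition 1.** A *PI model* consists of a kernel $\mu_x$ on a space $\mathcal X^*$, common to all instances, and for each instance $\theta$ a function $\eta^*_\theta:\mathcal X\times\mathcal X^*\to[-1,1]$ with
$$\int\eta^*_\theta(x,x^*)\,\mu_x(dx^*)=\eta(x).$$
An example is drawn by taking $X\sim P$, $X^*\sim\mu_X$, and a label $Y$ of mean $\eta^*_\theta(X,X^*)$.

A learner knows $\mathcal H$ and the PI model, but not $\theta$. It receives $N$ independent examples $S^*$ and outputs any classifier on $\mathcal X$. We write $S$ for the sample with the privileged features deleted.

The closest earlier results concern stronger channels. If both parties know $P$, a teacher can send the index of an element of a cover, and the cost is logarithmic in the inverse error; see Bottesch et al. [4]. Raginsky [15] studies rate-limited learning with an encoder that sees the whole sample. Distributed boosting [1] uses interaction and transmits examples chosen by the sender. None of these resources is available in Definition 1.

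### 2.2 Potential and the log-partition gap

Under logarithmic loss, the risk gap between the best never-PI and always-PI predictors is
$$\delta(\theta)=I_\theta(Y;X^*\mid X).$$
Collier et al. [6] also use this quantity to motivate PI. We call it the *potential*. A PI model has *budget* $B$ if $N\delta(\theta)\le B$ for every $\theta$.

To connect this with [3], take a prior $\pi$ on instances with a common $P$. Let $Z^*$ and $Z$ be the marginal likelihoods of the labels with and without PI. At inverse temperature $N$, the gap of [3] is
$$\Delta Z=\log Z^*-\log Z=N\Delta_r-\Delta_{\rm KL}.$$
Here $\Delta_r$ is the drop in posterior-averaged training loss, and $\Delta_{\rm KL}$ is the rise in posterior divergence from $\pi$. If $\theta\sim\pi$, a posterior draw has the same joint law with the data as $\theta$ does. Hence
$$\mathbb E\Delta_r=\mathbb E_\pi\delta(\theta),\qquad \mathbb E\Delta Z=N\,\mathbb E_\pi\delta(\theta)-I(\theta;S^*)+I(\theta;S).\tag{1}$$
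The budget therefore bounds the expected training log-likelihood gap.

The deployment criterion of [3, Corollary 1] cannot supply an achievability result. It asks for a smaller certificate than that of the never-PI Gibbs posterior, which already minimizes that certificate [3, Lemma 1]. We work directly with test error.

## 3 The Exchange Rate of Privileged Information

We state the rate, then give the converse and the construction that meets it.

### 3.1 Main theorem

Fix a failure probability $\beta\in(0,1/2)$. Let $\operatorname{Err}_N(B)$ be the infimum of all $\alpha$ for which some PI model of budget $B$ and some learner satisfy
$$\sup_\theta\ \Pr\nolimits_\theta\{\operatorname{err}(\hat f)>\alpha\}\le\beta .$$
Define $\operatorname{Exc}_N(B)$ in the same way from the excess risk. Without PI, $\operatorname{Err}_N$ does not tend to zero and $\operatorname{Exc}_N$ has order $N^{-1/2}$.

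**Theorem 1 (Exchange rate).** *Let $b>0$ and $a^*=\min\{b/s,1\}$. Then*
$$\limsup_{N\to\infty}\frac{\log\operatorname{Err}_N(b\log N)}{\log N}=-a^*,$$
*and*
$$-\min\Big\{\frac12+a^*,\,1\Big\}\ \le\ \limsup_{N\to\infty}\frac{\log\operatorname{Exc}_N(b\log N)}{\log N}\ \le\ -\frac{1+a^*}2 .$$

*Proof.* See Appendix A.6.

**Conventions.** Put $L=\log N$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, and $\|\cdot\|_1$ to $L_1(P)$. We write $D(f,g)=\{f\ne g\}$ and $w(D)=\int_Dw\,dP$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. An event has *overwhelming probability* if its complement has negligible probability. All estimates are uniform over instances. Constants may depend on $\mathcal H$ and on fixed parameters, and $N$ is large.

### 3.2 Converse

**Lemma 1 (Strong converse).** *Fix $b'>b$ and a PI model of budget $bL$. Consider at least $N^{b'}$ instances with a common $P$, each satisfying $N\|\eta\|^2\le1$. Every rule identifies a uniformly chosen one from $S^*$ with probability $o(1)$.*

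*Proof.* See Appendix A.2.

**Proof idea.** Relative to fair labels, each instance has log-likelihood ratio at most $(b+o(1))L$ with high probability. This holds however large the privileged space is.

### 3.3 Achievability

**Theorem 2 (A feature that attains the rate).** *Let $0<a<\min\{b/s,1\}$. For all large $N$, there are a PI model of budget $b\log N$ and a learner with output $\hat f\in\mathcal H$ such that, on every instance, with probability at least $1-\beta$,*
$$\operatorname{err}(\hat f)\le10N^{-a},\qquad \operatorname{exc}(\hat f)=O\Big(\sqrt{N^{-1-a}\log N}\Big).$$
*The feature $X^*$ is independent of $X$. It takes finitely many values, and their number does not depend on $N$.*

*Proof.* See Appendix A.5.

The proof rests on two lemmas. The first reduces accuracy $N^{-a}$ under $P$ to constant accuracy under a reweighting of $P$.

**Lemma 2 (Teaching weights).** *Let $\kappa=a/\ell$, where $\ell$ is an integer with $a+6\kappa\le1$, and let $m=\lceil N^{1-\kappa}\rceil$. There is an integer constant $K_0\ge1$ such that, for every $P$, there are functions $w_h:\mathcal X\to[0,2N^a]$, $h\in\mathcal H$, with the following properties.*

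*(a) $\|w_h\|_1\le K_0$.*

*(b) If $f,g\in\mathcal H$ and $P(D(f,g))\ge N^{-a}$, then $(w_f+w_g)(D(f,g))\ge1/2$.*

*(c) A procedure that sees only $O(m)$ unlabeled points outputs a set $\mathcal C\subset\mathcal H$ of size at most $N^{s(a+2\kappa)+o(1)}$, and functions $\hat w_g:\mathcal X\to[0,2N^a]$ for $g\in\mathcal C$. For each fixed $h$, with overwhelming probability, $\max_{g\in\mathcal C}\|\hat w_g-w_g\|_1=O(N^{-\kappa})$ and some $g^*\in\mathcal C$ satisfies*
$$P(D(g^*,h))\le N^{-a-\kappa},\qquad \|w_{g^*}-w_h\|_1=O(N^{-\kappa}).$$

*Proof.* See Appendix A.3.

The second lemma tells the learner where the weight lies. A *carrier* of a signal $v:\mathcal X\to[-1,1]$ is a pair $(x,z)$ with $x\sim P$, $z\in\{\pm1\}$ and $\mathbb E[z\mid x]=v(x)$. For small $v$, $m$ independent carriers cost about $m\|v\|^2/2$ nats.

**Lemma 3 (Transmission without a shared codebook).** *Fix $\kappa,\varepsilon,\zeta\in(0,1/2)$ and $\nu>0$. Put $m=\lceil N^{1-\kappa}\rceil$ and $A=N^{1/2-\kappa}$. Fix a procedure that turns $O(m)$ unlabeled points into a list of at most $N^\nu$ functions $\mathcal X\to[0,A]$. Consider a family of pairs $(P,\phi)$ with $0\le\phi\le A$ and $\|\phi\|\le1$. Suppose that, with overwhelming probability, the list contains a function at negligible $L_2(P)$ distance from $\phi$.*

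*Then there are constants $J,C$ and one decoder with the following property. Each pair has deterministic signals $v_1,\dots,v_J$ that vanish wherever $\phi$ does, are uniformly $o(1)$, and satisfy*
$$\frac m2\sum_{t=1}^J\|v_t\|^2\le(1+\varepsilon)^3\nu L .$$
*Given $m$ carriers of each signal and $o(N)$ unlabeled points, the decoder outputs a function $\chi\ge0$ such that, with probability at least $1-\zeta$,*
$$\|\chi\|\le C,\qquad \int_{\{\chi<\phi\}}\phi^2\,dP\le\zeta .\tag{2}$$

*Proof.* See Appendix A.4.

**Proof idea.** The sender never sees the list, so it cannot send an index. In each phase it sends the part of $\phi$ that the decoder has, on average, not yet covered. Once the total cost exceeds the logarithm of the list size, the decoder's posterior must correlate with the signal in a fixed fraction of the phases. Each such phase shrinks the uncovered part. Most points are therefore covered with constant probability. Reverse hypercontractivity raises this probability to nearly one at a cost factor of $(1+\varepsilon)^2$. Repeating the transmission instead would lose the sharp constant.

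**Remark.** With a shared list, Lemma 3 would follow from orthogonal signaling, as in capacity per unit cost [19]. Combining an information count with a threshold phenomenon is similar in spirit to [9]. Lemma 2(b) is an averaged form of the non-clashing property of Kuzmin and Warmuth [10].

## 4 Linear Classifiers

Say that $\mathcal H$ *contains $s$ independent thresholds* if, for every $n$, there are distinct points $x_{j,t}$, with $j\le s$ and $t\le n$, and hypotheses $h_k$, $k\in[n]^s$, such that $h_k(x_{j,t})=1$ exactly when $t\ge k_j$.

Halfspaces in $\mathbb R^d$ have this property with $s=d$. Take $x_{j,t}=te_j$, and let $h_k(x)=1$ when $\sum_jx_j/k_j\ge1$. Axis-parallel boxes have it with $s=2d$.

**Theorem 3 (Exact excess risk).** *Suppose that $\mathcal H$ has VC density $s$ and contains $s$ independent thresholds. Then, for every $b>0$,*
$$\operatorname{Err}_N(b\log N)=N^{-\min\{b/s,\,1\}+o(1)},\qquad \operatorname{Exc}_N(b\log N)=N^{-\frac12-\min\{\frac b{2s},\,\frac12\}+o(1)} .$$

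*Proof.* See Appendix A.7.

For halfspaces, a budget of $d\log N$ thus gives excess risk $N^{-1+o(1)}$. With budget $(1-\varepsilon)d\log N$, no feature and no algorithm achieves this.

By (1), the log-partition gap subtracts the information that PI transfers about the target. An efficient feature transfers almost its whole budget, so the gap barely registers it.

**Corollary 1 (No finite exchange rate for $\Delta Z$).** *Consider halfspaces in $\mathbb R^d$ and fix $\varepsilon\in(0,1)$. For all large $N$, there are a PI model and a prior with $\mathbb E\Delta Z\le\varepsilon\log N$ such that:*

- *one learner has excess risk at most $N^{-1+\varepsilon}$ with probability at least $1-\varepsilon$, on every instance;*
- *every learner without PI has excess risk at least $c_dN^{-1/2}$ with probability at least $1/2$ under the prior, where $c_d>0$ depends only on $d$.*

*Proof.* See Appendix A.8.

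The feature of Theorem 2 concentrates its effect on inputs that are informative under $P$. Without this dependence on $P$, the necessary budget is exponentially larger.

**Proposition 1.** *Let $B+1\le N$. Suppose that a PI model has budget $B$ and that $\eta^*_\theta$ depends only on $(\eta,h)$. For every learner there is an instance on which, with probability greater than $\beta$,*
$$\operatorname{err}(\hat f)\ge\frac c{B+1},\qquad \operatorname{exc}(\hat f)\ge\frac c{\sqrt{N(B+1)}},$$
*where $c>0$ depends only on $\beta$.*

*Proof.* See Appendix A.9.

## 5 Conclusion

The best possible value of privileged information is governed by the VC density. Under the independence assumption of [3], $s$ nats of total potential buy a factor $e$ in clean error, and no feature does better. For halfspaces, $2d$ nats buy a factor $e$ in excess risk.

These results describe the best feature of a given potential, and a particular feature may be worth less. They are asymptotic for a fixed class and a fixed confidence, and we do not claim that the learner is computationally efficient. For general classes, we determine the improvement in the excess-risk exponent only within a factor of two. Its exact value remains open, as do bounds that are uniform in the dimension.

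## A Proofs

### A.1 Standard tools

Besides the inequalities of Hoeffding, Bernstein, Pinsker and Fano, we use the following facts.

**(F1) Teaching sets** [5, 8]. There is an integer $k_0\ge1$, depending only on $V$, with the following property. Every nonempty subset of $\{\pm1\}^n$ of VC dimension at most $V$ has a member that some set of at most $k_0$ coordinates distinguishes from all the other members.

**(F2) Nets** [2]. Fix $h\in\mathcal H$ and draw $n\ge8/\alpha$ points from $P$. The probability that some $f\in\mathcal H$ with $P(D(f,h))>\alpha$ agrees with $h$ on all of them is at most $2\Pi(2n)2^{-\alpha n/2}$.

**(F3) Covers** [7]. Under any probability measure, a VC class of sets has an $\alpha$-cover by at most $(C/\alpha)^C$ of its members, where $C$ depends only on the VC dimension. Boolean combinations of a bounded number of sets from a VC class form a VC class.

**(F4) Maximal inequality** [17, Theorem 2.14.1]. Let $\mathcal A$ be a VC class, $F$ a fixed function, and $Q_m$ the empirical measure of $m$ draws from $Q$. Then
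$$\mathbb E\sup_{U\in\mathcal A}|(Q_m-Q)(F1_U)|\le C\sqrt{QF^2/m},$$
where $C$ depends only on the VC dimension.

**(F5) Reverse hypercontractivity** [12, Corollary 1.11]. On a product probability space, let $T$ average over resampling each coordinate independently with probability $\rho\in(0,1)$. If $p'<p<1$ and $1-\rho\le(1-p)/(1-p')$, then $\|TF\|_{p'}\ge\|F\|_p$ for positive $F$.

Taking $p=q$ and $p'=-q$, with $q=\rho/2$, gives
$$\mathbb E(TF)^{-q}\le1/\mathbb EF^q\le1/\mathbb EF\qquad(0\le F\le1).\tag{3}$$
The cited result is stated for finite spaces and positive $F$. To obtain (3) in general, add a small constant to $F$, condition on increasing finite product partitions, and apply Fatou's lemma.

### A.2 Strong converse

*Proof of Lemma 1.* Let $Q$ be the law of an example with $X\sim P$, $X^*\sim\mu_X$ and an independent fair label. Under $\theta$, an example has density $1+Y\eta_\theta^*$ with respect to $Q$. By the chain rule,
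$$\mathbb E_\theta\log(1+Y\eta_\theta^*)=\delta(\theta)+\mathbb E_\theta\log(1+Y\eta)\le\delta(\theta)+\|\eta\|^2 .$$

Suppose that a sign $Y$ has mean $u$. Then $\mathbb E\log^2(1+Yu)\le Cu^2$, because the left side is bounded on $[-1,1]$ and is $O(u^2)$ near zero. Also $u^2\le2\,\mathbb E\log(1+Yu)$ by Pinsker's inequality.

The log-likelihood ratio of the sample therefore has mean at most $bL+1$ and variance $O(L)$. It exceeds $bL+L^{2/3}$ with probability $o(1)$. If $E_\theta$ is the event that the rule outputs $\theta$, then
$$\Pr\nolimits_\theta(E_\theta)\le o(1)+e^{bL+L^{2/3}}Q^N(E_\theta).$$
These events are disjoint. Averaging over at least $N^{b'}$ instances proves the claim. ∎

### A.3 Teaching weights

*Proof of Lemma 2.* Given $\mathbf x\in\mathcal X^n$, apply (F1) repeatedly to the labelings of $\mathbf x$, each time removing the distinguished labeling. This assigns to each $h$ a set $\tau(\mathbf x,h)\subset[n]$ of size at most $k_0$, which depends on $h$ only through its labeling. Two distinct labelings differ on the set assigned to whichever was removed first.

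Let $\mathbf x^{i\leftarrow x}$ be $\mathbf x$ with entry $i$ replaced by $x$. Define
$$\omega_{h,n}(x)=\mathbb E_{\mathbf x\sim P^n}\sum_{i=1}^n1\{i\in\tau(\mathbf x^{i\leftarrow x},h)\}\ \in[0,n].\tag{4}$$
Then $\omega_{h,n}(U)=\mathbb E\,\#\{i\in\tau(\mathbf x,h):x_i\in U\}$ for every set $U$. For $D=D(f,g)$ it follows that
$$\|\omega_{f,n}\|_1\le k_0,\qquad(\omega_{f,n}+\omega_{g,n})(D)\ge1-(1-P(D))^n,\qquad\|\omega_{f,n}-\omega_{g,n}\|_1\le2k_0nP(D).\tag{5}$$
The last bound holds because the two teaching sets coincide unless $\mathbf x$ meets $D$.

For $j\le\ell$, put $n_j=\lceil N^{j\kappa}\rceil$ and $c_j=N^{(j-1)\kappa}/16$. Set
$$w_h=\sum_{j=1}^\ell(\omega_{h,n_j}-c_j)_+ .$$
Then $w_h\le2N^a$, and (a) holds with $K_0=k_0\ell$.

For (b), choose $j$ with $N^{-j\kappa}\le P(D)\le N^{-(j-1)\kappa}$. By (5), the $j$th terms alone contribute at least
$$1-e^{-1}-2c_jP(D)\ge1-e^{-1}-1/8>1/2 .$$

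For (c), draw $\lceil N^{a+2\kappa}\rceil$ points, and let $\mathcal C$ contain one hypothesis for each labeling of them. The size bound follows from the definition of $s$. Let $g^*$ represent the labeling of $h$. Its two properties follow from (F2) and (5).

Estimate (4) at $n=n_j$ by an average over $\lceil N^{5\kappa}\rceil$ fresh blocks of $n_j$ points, and define $\hat w_g$ from these estimates. This uses $O(N^{a+5\kappa})=O(m)$ points.

Call $x$ *bad* if, for some $g\in\mathcal C$ and some $j$, the estimate at $x$ is off by more than $n_jN^{-2\kappa}$. By Hoeffding's inequality, the expected mass of the bad points is at most $2\ell|\mathcal C|e^{-2N^\kappa}$. With overwhelming probability, they contribute $O(N^{-\kappa})$ to every $L_1$ error.

At the other points, the $j$th estimation error is at most $n_jN^{-2\kappa}\le c_j/2$. So the $j$th truncated terms can differ only where $\omega_{g,n_j}\ge c_j/2$. This set has mass at most $2k_0/c_j$. The resulting $L_1$ error is at most $2k_0n_jN^{-2\kappa}/c_j=O(N^{-\kappa})$. ∎

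### A.4 Transmission without a shared codebook

*Proof of Lemma 3.* Set
$$c=\frac\varepsilon{1+\varepsilon},\qquad\xi=\frac\zeta4,\qquad J=\Big\lceil\frac{4000}{c^3\xi^2}\Big\rceil,\qquad E=(1+\varepsilon)\nu L,\qquad\gamma^2=\frac{2E}{Jm},\qquad M=\lceil e^{\sqrt L}\rceil .$$
Then $E-\nu L=cE$ and $\gamma A/\xi=o(1)$. Also $M=N^{o(1)}$, and every fixed negative power of $M$ is negligible.

Write $\bar\psi=\psi/\max\{\|\psi\|,\xi\}$. This map is $1/\xi$ times the projection onto a ball, so it is $(1/\xi)$-Lipschitz.

**Step 1: codebooks and runs.** We define these by joint induction on a depth $t\le J$. A *codebook of depth $t$* is a random array of functions $\psi^i_r\in[0,A]$ and $u^i_r\in[0,A/\xi]$, with $r\le t$ and at most $N^\nu$ indices $i$. The functions $\psi^i_1$ are the list returned by the given procedure. At every depth, $u^i_r$ is defined like $\bar\psi^i_r$, with the norm replaced by the empirical norm on $m$ fresh points.

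A *run of depth $t$* on inputs $u_1,\dots,u_t$ uses an independent codebook of depth $t$ and $m$ carriers of each $\gamma u_r$. It computes
$$\Lambda^i_r=\prod_{(x,z)\text{ in phase }r}\big(1+z\gamma u^i_r(x)\big),\qquad\pi_r(i)\propto\Lambda^i_1\cdots\Lambda^i_r,$$
with $\pi_0$ uniform. For each $r\le t$, it draws an index $i$ from $\pi_r$ and outputs $\tilde u_r=u^i_r$.

To extend a codebook from depth $t$ to depth $t+1$, simulate for each $i$ a total of $M$ independent runs of depth $t$ on the inputs $u^i_1,\dots,u^i_t$. If their last outputs are $\tilde u^{i,1}_t,\dots,\tilde u^{i,M}_t$, put
$$\psi^i_{t+1}=\frac1M\sum_{l=1}^M\big(\psi^i_t-\tilde u^{i,l}_t\big)_+ .$$
The simulation needs only unlabeled points, since the decoder can generate the signs itself. The $l$th run uses the same fresh codebook and the same fresh points for all $i$. The number $n_t$ of points needed at depth $t$ therefore satisfies $n_{t+1}\le n_t+M(n_t+tm)+m$. Hence $n_J=mN^{o(1)}=o(N)$.

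The sender's functions are deterministic. Put $\psi_1=\phi$ and
$$u_t=\bar\psi_t,\qquad\psi_{t+1}=\mathbb E(\psi_t-\tilde u_t)_+=\psi_t-\mathbb E\min\{\psi_t,\tilde u_t\},\tag{6}$$
where $\tilde u_t$ comes from a run on $u_1,\dots,u_t$. The expectation is pointwise and includes the codebook. Thus $0\le\psi_{t+1}\le\psi_t\le\phi$. The output $\tilde u_t$ has the same law in a run of depth $J$ on $u_1,\dots,u_J$.

**Step 2: one codeword tracks the sender.** Let $i^*$ index the list element closest to $\phi$. We claim that, with overwhelming probability,
$$\max_{i,t}\|u^i_t\|\le2,\qquad\text{and }\ \|\psi^{i^*}_t-\psi_t\|,\ \|u^{i^*}_t-u_t\|\ \text{ are negligible for all }t\le J.\tag{7}$$

Let $0\le\psi\le A$. By Bernstein's inequality, its empirical squared norm is within $N^{-\kappa/4}(1+\|\psi\|^2)$ of $\|\psi\|^2$, except with probability $2\exp(-N^{\kappa/2}/3)$. By a union bound, all the distances $\|u^i_t-\bar\psi^i_t\|$ are negligible. This proves the first part of (7). Since $\psi\mapsto\bar\psi$ is Lipschitz, it also shows that the claim for $\psi_t$ implies the claim for $u_t$.

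The claim for $\psi_1$ is our hypothesis. Suppose that the claim holds through depth $t$, and condition on such a codebook. A simulated run for $i^*$ differs from the run in (6) only in the law of its carriers. Bounding relative entropy by the $\chi^2$-divergence, the relative entropy between the two runs is at most
$$2m\gamma^2\sum_{r\le t}\|u^{i^*}_r-u_r\|^2 .$$
This is negligible because $m\gamma^2=O(L)$. So the total variation distance $\epsilon_N$ between the runs is negligible.

The conditional mean of $\psi^{i^*}_{t+1}$ is then within $\|\psi^{i^*}_t-\psi_t\|+\epsilon_N\|\psi_t\|$ of $\psi_{t+1}$. The expected squared distance of $\psi^{i^*}_{t+1}$ from that mean is at most $\|\psi^{i^*}_t\|^2/M$. Markov's inequality completes the induction.

**Step 3: the residual is small.** We show that $\|\psi_{J+1}\|\le\xi$. Suppose not. Then $\|\psi_t\|>\xi$ and $\|u_t\|=1$ for all $t\le J$.

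Consider a run on $u_1,\dots,u_J$, conditional on a codebook satisfying (7). For a carrier in phase $t$, Taylor expansion gives
$$\mathbb E\log\big(1+z\gamma u^{i^*}_t(x)\big)=\gamma^2\langle u_t,u^{i^*}_t\rangle-\big(\tfrac12+o(1)\big)\gamma^2\|u^{i^*}_t\|^2=\big(\tfrac12+o(1)\big)\gamma^2,$$
and the variance is $O(\gamma^2)$. Hence $\sum_t\log\Lambda^{i^*}_t=(1+o(1))E$ with probability $1-o(1)$.

Put $W_t=\sum_i\pi_{t-1}(i)\Lambda^i_t$. The product of the $W_t$ telescopes to $\sum_i\pi_0(i)\prod_t\Lambda^i_t$. Keeping only the term $i^*$ gives
$$\sum_{t=1}^J\log W_t\ge(1-o(1))E-\nu L=(c-o(1))E.\tag{8}$$

On the other hand, given the earlier phases,
$$\mathbb E\Lambda^i_t=\big(1+\gamma^2\langle u_t,u^i_t\rangle\big)^m\le\exp\Big(\frac{2E}J\langle u_t,u^i_t\rangle\Big).$$
By Markov's inequality, with probability $1-o(1)$, every $t$ satisfies
$$\log W_t\le\frac{4E}J+\sqrt L,\qquad\sum_{i:\,\langle u_t,u^i_t\rangle<c/8}\pi_{t-1}(i)\Lambda^i_t\le\exp\Big(\frac{cE}{4J}+\sqrt L\Big).\tag{9}$$

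By (8) and the first part of (9), at least $cJ/9$ phases have $\log W_t\ge cE/(2J)$. In each of them, the second part of (9) shows that $\pi_t$ gives mass $o(1)$ to the indices with $\langle u_t,u^i_t\rangle<c/8$. So, with probability $1-o(1)$, at least $cJ/9$ phases satisfy
$$\langle\psi_t,\tilde u_t\rangle\ge c\xi/8,\qquad\|\tilde u_t\|\le2 .$$

In such a phase, Cauchy–Schwarz gives
$$\langle\psi_t,\tilde u_t\rangle^2\le\big\langle\psi_t,\min\{\psi_t,\tilde u_t\}\big\rangle\,\big\langle\tilde u_t,\max\{\psi_t,\tilde u_t\}\big\rangle\le6\,\big\langle\psi_t,\min\{\psi_t,\tilde u_t\}\big\rangle .$$
By (6), $\|\psi_t\|^2-\|\psi_{t+1}\|^2\ge\mathbb E\langle\psi_t,\min\{\psi_t,\tilde u_t\}\rangle$. Summing over $t$ yields
$$1\ge(1-o(1))\cdot\frac{cJ}9\cdot\frac{c^2\xi^2}{384}.$$
This contradicts the choice of $J$.

**Step 4: coverage with constant probability.** Let $\Omega=\{\psi_{J+1}\le\phi/2\}$. By Step 3, $\int_{\Omega^c}\phi^2\,dP\le4\xi^2$.

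Put $\tilde u=\sum_t\tilde u_t$, and say that a run *covers* $x$ if $\tilde u(x)\ge\phi(x)/(4J)$. For $x\in\Omega$, summing (6) gives $\mathbb E\min\{\phi(x),\tilde u(x)\}\ge\phi(x)/(2J)$. So a run covers each $x\in\Omega$ with probability at least $1/(4J)$.

**Step 5: amplification.** The sender uses $v_t=(1+\varepsilon)\gamma u_t$. These signals vanish where $\phi$ does, are uniformly $o(1)$, and satisfy $\frac m2\sum_t\|v_t\|^2\le(1+\varepsilon)^2E$, as required.

The decoder replaces each received carrier, independently with probability $c$, by a fresh unlabeled point with a fair sign. The results are carriers of $\gamma u_t$, and it performs a run on them. It does this $K$ times on the same received carriers, with all other randomness drawn afresh. It outputs $\chi=4J\sum_{l\le K}\tilde u^{(l)}$. For constant $K$ this uses $o(N)$ unlabeled points. By (7), $\|\chi\|\le8J^2K$ with probability $1-o(1)$.

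A carrier of $0$ is an equal mixture of carriers of $v_t$ and $-v_t$. The replacement therefore has the same law as the following two operations in order:

1. Resample each carrier from its own law with probability $\rho=c/(2-c)$.
2. Replace each carrier by a fresh carrier of $-v_t$ with probability $c/2$.

Let $F_x$ be the probability of covering $x$, given the carriers after the first operation. The probability of covering $x$ given the received carriers is then $TF_x$, with $T$ as in (F5). For $x\in\Omega$, Step 4 gives $\mathbb EF_x\ge1/(4J)$.

Put $q=\rho/2$. Since $(1-p)^K\le(Kp)^{-q}$ for $p\in(0,1]$, inequality (3) gives
$$\Pr\{\chi(x)<\phi(x)\}\le\mathbb E(1-TF_x)^K\le4JK^{-q}\qquad(x\in\Omega).$$
Choose $K$ with $4JK^{-q}\le\zeta^2/4$. Then
$$\mathbb E\int_{\{\chi<\phi\}}\phi^2\,dP\le4\xi^2+\zeta^2/4=\zeta^2/2 ,$$
and Markov's inequality proves (2). ∎

### A.5 Achievability

*Proof of Theorem 2.* Choose $\ell$ large and $\varepsilon$ small so that $\kappa=a/\ell$ and $\nu=s(a+3\kappa)$ satisfy
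$$a+6\kappa\le1,\qquad(1+\varepsilon)^4\nu<b .$$
Take $m$, $K_0$ and the weights from Lemma 2. Put $\zeta=\min\{\beta/2,\,1/(16K_0)\}$.

**Step 1: restricting to noisy inputs.** Given an instance, let
$$\mathcal V=\Big\{f\in\mathcal H:\ \int_{D(f,h)}|\eta|\,w_h\,dP\le N^{-\kappa/4}\Big\}.$$
Ordinary labels will exclude the hypotheses outside $\mathcal V$.

Start with $U=\emptyset$. While some $f\in\mathcal V$ has $w_h(D(f,h)\setminus U)>1/16$, add $D(f,h)$ to $U$. This stops within $16K_0$ steps. At that point,
$$w_h(D(f,h)\setminus U)\le1/16\qquad\text{for all }f\in\mathcal V.\tag{10}$$

Let $G=\{|\eta|\le N^{-\kappa/8}\}$. Since $\int_U|\eta|w_h\,dP\le16K_0N^{-\kappa/4}$, we have $w_h(U\setminus G)=O(N^{-\kappa/8})$. Define
$$\phi=\sqrt{w_h/K_0}\;1_{U\cap G}.$$
Then $\|\phi\|\le1$ and $\phi\le N^{1/2-\kappa}$.

**Step 2: a list that approximates $\phi$.** Let $\mathcal U$ be the VC class of unions of at most $16K_0$ sets $D(f,g)$ with $f,g\in\mathcal H$. It contains $U$.

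Run the procedure of Lemma 2(c), and let $P_m$ be the empirical measure of $m$ fresh points. For each $g\in\mathcal C$, use (F3) to choose an $e^{-\sqrt L}$-cover $\mathcal U_g$ of $\mathcal U$ under the probability measure proportional to $\hat w_gP_m$. If that measure is zero, choose any single set. List the functions
$$\sqrt{\hat w_g/K_0}\;1_{U'},\qquad g\in\mathcal C,\ U'\in\mathcal U_g .$$
There are at most $N^{s(a+2\kappa)+o(1)}\le N^\nu$ of them.

Apply (F4) to the sets $U\triangle U'$, $U'\in\mathcal U$, with $F=\hat w_{g^*}$. On the event of Lemma 2(c), $\|F\|^2=O(N^a)$, so the expected maximal deviation is $O(N^{-5\kappa/2})$. With overwhelming probability, some $U'\in\mathcal U_{g^*}$ therefore has negligible $\hat w_{g^*}(U\triangle U')$. For this set,
$$\big\|\sqrt{\hat w_{g^*}}\,1_{U'}-\sqrt{w_h}\,1_{U\cap G}\big\|^2\le\hat w_{g^*}(U\triangle U')+\|\hat w_{g^*}-w_h\|_1+w_h(U\setminus G),$$
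which is negligible. So Lemma 3 applies and supplies signals $v_1,\dots,v_J$. We add one more signal,
$$v_0=\gamma_0h\phi,\qquad\gamma_0=L^{1/4}/\sqrt m .$$

**Step 3: the PI model.** Let $X^*=(t,\sigma)$, where $X$, the tag $t$ and the fair sign $\sigma$ are independent. Each tag in $\{0,\dots,J\}$ has probability $(1+\varepsilon)m/N$. The remaining probability goes to a tag $\perp$, with $v_\perp=0$. Set
$$\eta^*_\theta(x,t,\sigma)=\eta(x)+\sigma v_t(x).$$
All signals vanish outside $G$ and are uniformly $o(1)$. So $|\eta^*_\theta|\le1$, and averaging over $\sigma$ returns $\eta$.

When $\eta$ and $v$ are both $o(1)$, the relative entropy between signs of means $\eta\pm v$ and $\eta$ is $(\frac12+o(1))v^2$. Hence
$$N\delta(\theta)\le(1+o(1))(1+\varepsilon)\frac m2\sum_{t=0}^J\|v_t\|^2\le(1+\varepsilon)^4\nu L+o(L)\le bL .$$

With probability $1-o(1)$, each numerical tag occurs at least $m$ times and $\perp$ occurs at least $3N/4$ times. Condition on such tags. An example with tag $t$ gives the carrier $(x,\sigma y)$ of $v_t$. Examples with tag $\perp$ are ordinary examples, and each use of them below takes a fresh batch.

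**Step 4: two tests.** The learner runs the decoder of Lemma 3 to obtain $\chi$. Independently, it runs Lemma 2(c) to obtain $\mathcal C$ and the $\hat w_g$. Condition on (2) and on the event of Lemma 2(c). Each remaining estimate holds with probability $1-o(1)$.

The *label test* uses $m$ ordinary examples. It rejects $f\in\mathcal C$ if some $g,f'\in\mathcal C$ satisfy
$$\frac1m\sum_{(x,y)}\hat w_g(x)\,y\,\frac{f'(x)-f(x)}2>N^{-\kappa/2}.$$
The summands have range and variance $O(N^a)$. By Bernstein's inequality and a union bound, all these averages are within $N^{-\kappa}$ of their means. Replacing $g^*$ by $h$ in the role of $f$ or $f'$ changes a mean by at most $2N^{-\kappa}$.

Since $\eta(f'-h)\le0$ pointwise, $g^*$ is not rejected. If $f\notin\mathcal V$, the choice $g=f'=g^*$ has mean at least $N^{-\kappa/4}-O(N^{-\kappa})$, so $f$ is rejected.

The *privileged test* uses $m$ carriers of $v_0$. It rejects $f\in\mathcal C$ if some $f'\in\mathcal C$ satisfies
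$$\frac1m\sum_{(x,z)}\chi(x)\,z\,\frac{f'(x)-f(x)}2>\frac{\gamma_0}{16K_0}.$$
By (F4) and $\|\chi\|\le C$, all these averages are within $o(\gamma_0)$ of their means $\gamma_0\int\chi\phi\,h\,(f'-f)/2\,dP$. Replacing $g^*$ by $h$ changes a mean by at most $\gamma_0\|\chi\|\,\|\phi1_{D(g^*,h)}\|=o(\gamma_0)$. Since $h(f'-h)\le0$, again $g^*$ is not rejected.

Suppose that $f\in\mathcal V$ and $w_h(D(f,h))\ge1/5$. By (2) and (10),
$$\int_{D(f,h)}\chi\phi\,dP\ \ge\ \frac{1/5-1/16-o(1)}{K_0}-\zeta\ \ge\ \frac{3/40-o(1)}{K_0}.$$
As $3/40>1/16$, the choice $f'=g^*$ rejects $f$.

Thus the set $\mathcal S$ of hypotheses that survive both tests satisfies
$$g^*\in\mathcal S,\qquad w_h(D(f,h))<1/5\quad\text{for all }f\in\mathcal S.\tag{11}$$

**Step 5: selection.** Using $m$ fresh points, choose $\hat g\in\mathcal S$ to minimize
$$g\mapsto\max_{f\in\mathcal S}P_m\big(\hat w_g1_{D(g,f)}\big).$$
By Bernstein's inequality and Lemma 2(c), each of these averages is within $o(1)$ of $w_g(D(g,f))$. By (11) and Lemma 2(c), $w_{g^*}(D(g^*,f))\le1/5+o(1)$ for every $f\in\mathcal S$. The minimizer $\hat g$ therefore satisfies the same bound, and
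$$(w_{\hat g}+w_{g^*})(D(\hat g,g^*))\le2/5+o(1)<1/2 .$$
Lemma 2(b) gives $P(D(\hat g,g^*))<N^{-a}$. Hence $\operatorname{err}(\hat g)\le(1+o(1))N^{-a}$.

**Step 6: excess risk.** Form a set $\mathcal C'$ with one hypothesis for each labeling of $\lfloor N/4\rfloor$ fresh points. It has polynomial size. By (F2), it contains some $f^*$ with $\operatorname{err}(f^*)=O(L/N)$.

On another $\lfloor N/4\rfloor$ examples, keep those $f\in\mathcal C'$ whose empirical disagreement with $\hat g$ is at most $4N^{-a}$. Output a kept hypothesis $\hat f$ of least empirical risk.

Since $N^{1-a}\gg L$, Chernoff bounds show that $f^*$ is kept and that every kept $f$ has $P(D(f,\hat g))\le8N^{-a}$. So $\operatorname{err}(\hat f)\le10N^{-a}$.

For each $f\in\mathcal C'$ within $8N^{-a}$ of $\hat g$, the loss difference between $f$ and $f^*$ has variance $O(N^{-a})$. Bernstein's inequality and a union bound give $\operatorname{exc}(\hat f)=O(\sqrt{LN^{-1-a}})$. The total failure probability is at most $\zeta+o(1)\le\beta$. ∎

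### A.6 Exchange rate

*Proof of Theorem 1.* Letting $a\uparrow a^*$ in Theorem 2 gives both upper bounds.

For the lower bounds, we first show that neither error can be $o(1/N)$. Since $|\mathcal H|\ge3$, two hypotheses agree at some point $x_0$ and differ at some point $x_1$. For each of them, take $\eta=h$, $P(x_1)=c/N$ and $P(x_0)=1-c/N$.

Definition 1 forces $\eta^*_\theta=\eta$ almost surely. So the two sample laws coincide on the event that $x_1$ is absent, which has probability at least $1-c$. On one of the two instances, the learner errs at $x_1$ with probability at least $(1-c)/2$. This exceeds $\beta$ for small $c$. Thus, for every budget $B$,
$$\operatorname{Err}_N(B),\ \operatorname{Exc}_N(B)\ \ge\ c/N.\tag{12}$$

Now let $b<s$ and $a\in(b/s,1)$, and choose $s'<s$ with $as'>b$. For infinitely many $n$, some $n$ points have at least $n^{s'}$ labelings. Put $N=\lceil n^{1/a}\rceil$ and let $P$ be uniform on these points. Take one instance for each labeling, with $\eta=h/\sqrt N$.

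A classifier with clean error below $1/n$, or excess risk below $1/(n\sqrt N)$, identifies the instance. By Lemma 1, along this sequence,
$$\operatorname{Err}_N(bL)\ge N^{-a},\qquad\operatorname{Exc}_N(bL)\ge N^{-1/2-a}.$$
Let $a\downarrow b/s$ and combine with (12). ∎

### A.7 Exact excess risk

*Proof of Theorem 3.* The upper bounds follow from Theorem 2. For $b\ge s$, the lower bounds follow from (12).

Let $b/s<a<1$, $n=\lceil N^a\rceil$ and $L'=2(1+\log n)$. Take $P$ uniform on the $sn$ points $x_{j,t}$. For $k\in[n]^s$, put
$$\eta_k(x_{j,t})=h_k(x_{j,t})\sqrt{\frac n{NL'(1+|t-k_j|)}}\ ,$$
and let $\eta_k$ vanish elsewhere. Since $\sum_t(1+|t-k_j|)^{-1}\le L'$, we have $N\|\eta_k\|^2\le1$. So Lemma 1 applies to these $n^s$ instances.

Suppose that $k'_j-k_j=r\ge1$. Then $h_k$ and $h_{k'}$ differ at the $r$ points $x_{j,t}$ with $k_j\le t<k'_j$. At each of them, $|\eta_k|$ and $|\eta_{k'}|$ are at least $\sqrt{n/(2NL'r)}$. Every classifier $f$ therefore satisfies
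$$\operatorname{exc}_k(f)+\operatorname{exc}_{k'}(f)\ \ge\ \frac r{sn}\sqrt{\frac n{2NL'r}}\ \ge\ \frac1{s\sqrt{2nNL'}} .$$
Excess risk below half of this value identifies $k$, and so does clean error below $1/(sn)$. By Lemma 1, for all large $N$,
$$\operatorname{Exc}_N(bL)\ge N^{-(1+a)/2-o(1)},\qquad\operatorname{Err}_N(bL)\ge N^{-a-o(1)}.$$
Let $a\downarrow b/s$. ∎

### A.8 The log-partition gap

*Proof of Corollary 1.* Put $\varepsilon'=\varepsilon/(4d)$. Apply Theorem 2 with $b=d$, $\beta=\varepsilon'$ and $a=1-\varepsilon'/2$. This gives the learner in the first item.

Let $n=\lceil N^{1-\varepsilon'}\rceil$, and let $P$ be uniform on the $dn$ points $x_{j,t}$. Take the uniform prior on the instances $(P,h_k/\sqrt N,h_k)$, $k\in[n]^d$. Comparison with fair labels gives $I(\theta;S)\le1$.

Since $10N^{-a}<1/(dn)$, the learner identifies $k$ with probability at least $1-\varepsilon'$. By Fano's inequality, $I(\theta;S^*)\ge(1-2\varepsilon')dL-\log2$. Equation (1) then gives
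$$\mathbb E\Delta Z\le2\varepsilon'dL+2\le\varepsilon L .$$

On these instances, $\operatorname{exc}=\operatorname{err}/\sqrt N$. If one classifier has clean error at most $c_d$ for both $k$ and $k'$, then $|k_1-k_1'|\le2c_d\,dn$. So each classifier succeeds on at most a fraction $p=2c_d\,d+1/n$ of the prior. By Fano's inequality, a learner that sees only $S$ succeeds with probability at most $(1+\log2)/\log(1/p)$. This is below $1/2$ for small $c_d$. ∎

### A.9 Features that ignore the input distribution

*Proof of Proposition 1.* Take the two hypotheses and the points $x_0,x_1$ of Appendix A.6. For each hypothesis, set $\eta(x_0)=h(x_0)$ and $\eta(x_1)=h(x_1)\sqrt{(B+1)/N}$, and let $\eta$ vanish elsewhere.

The budget constraint for the point mass at $x_1$ gives $I(Y;X^*\mid X=x_1)\le B/N$. Because $\eta^*_\theta$ does not depend on $P$, this still holds when $P(x_1)=c/(B+1)$ and the remaining mass is on $x_0$.

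Consider the reference law in which labels at $x_1$ are fair and labels at $x_0$ are unchanged. Each of the two sample laws has relative entropy at most
$$N\cdot\frac c{B+1}\cdot\frac{2B+1}N\le2c$$
from it, and hence total variation distance at most $\sqrt c$. On one of the two instances, the learner therefore errs at $x_1$ with probability at least $1/2-\sqrt c$, which exceeds $\beta$ for small $c$. Such an error costs $c/(B+1)$ in clean error and $c/\sqrt{N(B+1)}$ in excess risk. ∎
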